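# Exact exponential complexity of a modified Liu–Storey conjugate gradient method at the limit of sufficient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang proved that their modified Liu–Storey method, with parameter $u>1/4$, converges under the general Wolfe line search. We determine what happens when $u$ is lowered to $1/4$ and beyond. Suppose that the gradient is $L$-Lipschitz, the level set has diameter at most $D$, and the upper Wolfe constant satisfies $0<\sigma_2<1$. At $u=1/4$ the method still descends and converges. However, the number of iterations needed to reach gradient norm $\varepsilon$, in the worst case over functions and admissible step sizes, is
$$3^{\gamma LD/\varepsilon},\qquad \gamma=\frac{\sigma_2}{4-2\sigma_2},$$
up to a factor polynomial in $LD/\varepsilon$. For $u$ slightly above $1/4$ it is, to the same accuracy, the smaller of this number and $\ln(1/(u-1/4))$. The lower bounds are attained by $C^\infty$ functions of two variables. The same results hold for the Hager–Zhang family truncated at zero, with any $\sigma_2>0$ and $\gamma=\sigma_2/(4+2\sigma_2)$. For $0\le u<1/4$ there is no bound in terms of $LD/\varepsilon$, even for runs in which every direction descends.

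**Mathematics Subject Classification (2020)** 90C26 · 90C60 · 65K05

## 1 Introduction

Many conjugate gradient methods add a correction term to a classical formula in order to force sufficient descent. The aim of this paper is to find how small the weight of that term can be, and what a small weight costs.

Consider the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.2}$$
and we study the formula
$$\beta_{k+1}=\max\left\{\frac{g_{k+1}^Ty_k}{Q_k}-u\,\frac{\|y_k\|^2}{Q_k^2}\,g_{k+1}^Td_k,\ 0\right\}\tag{1.3}$$
with one of the denominators
$$Q_k=-g_k^Td_k\quad(\text{VLS}),\qquad\qquad Q_k=y_k^Td_k\quad(\text{HZ+}).\tag{1.4}$$
The first choice is the method of Liu and Wang [1]. The second is the family of Hager and Zhang [2, 3], truncated at zero. For $u>1/4$ both satisfy $g_k^Td_k\le-(1-\frac1{4u})\|g_k\|^2$.

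The convergence proofs in [1, 2] combine such an inequality with the argument of Gilbert and Nocedal [4], and they give nothing at $u=1/4$. Dai et al. [5] showed that plain descent can replace sufficient descent for methods of Polak–Ribière type, without estimating the number of iterations. Iteration bounds are known for a restarted method [6], and for classical methods with exact line search on strongly convex functions [7]. The nonconvergence examples of Powell [8], Dai et al. [5] and Diao [9] use negative $\beta_k$ or unbounded level sets. We know of no earlier iteration bound, upper or lower, for (1.3) at $u=1/4$.

Let $L$ be the Lipschitz constant of $g$, let $D$ bound the diameter of the level set, and put $R=LD/\varepsilon$. Let $N(u,R)$ be the worst-case number of iterates before $\|g_k\|\le\varepsilon$, over all functions and all steps allowed by the general Wolfe line search. Assume that its upper constant satisfies $\sigma_2>0$, and also $\sigma_2<1$ for VLS. Our main result is that, for large $R$ and uniformly for $u$ in any interval $[1/4,\bar u]$,
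$$c\,\frac{\Lambda}{\ln(2\Lambda)}\le N(u,R)\le CR^9\Lambda,\qquad \Lambda=\min\left\{3^{\gamma R},\ \ln\Big(3+\frac1{u-1/4}\Big)\right\}.\tag{1.5}$$
Here $1/0=\infty$, and
$$\gamma=\frac{\sigma_2}{4-2\sigma_2}\quad(\text{VLS}),\qquad\qquad\gamma=\frac{\sigma_2}{4+2\sigma_2}\quad(\text{HZ+}).$$

Thus the convergence theorem of [1] extends to $u=1/4$, but the complexity there is exponential. Of the three line search constants, only $\sigma_2$ enters the exponent. Away from the endpoint, the sufficient descent constant matters only through its logarithm. The power $R^9$ has not been optimized.

The exponential comes from a cancellation. A suitable overshooting step cubes the slope of $f$ along the search direction, and about $\gamma R$ such steps fit on a segment across the level set. The method can then spend exponentially many short steps recovering.

Section 2 states the algorithm and its descent property. Section 3 proves convergence and the upper bound. Section 4 proves the lower bound and shows that the restrictions on $u$ and $\sigma_2$ are needed.

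## 2 The descent property

**Algorithm 2.1**

Step 1: Choose $x_1\in\mathbb R^n$, $\varepsilon\ge0$, $u\ge0$, $0<\delta<\sigma_1<1$ and $\sigma_2>0$. Put $k=1$ and $d_1=-g_1$.

Step 2: Stop if $\|g_k\|\le\varepsilon$. Otherwise, if $g_k^Td_k\ge0$, the algorithm *breaks down*.

Step 3: Take any $\alpha_k>0$ satisfying the general Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2.1}$$
$$\sigma_1g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k\le-\sigma_2g_k^Td_k.\tag{2.2}$$

Step 4: Compute $x_{k+1}$ and $d_{k+1}$ from (1.2)–(1.4), increase $k$ by one, and return to Step 2.

**Assumption (H)**

(i) $f\in C^1(\mathbb R^n)$, and $\Omega=\{x\mid f(x)\le f(x_1)\}$ has diameter at most $D$.

(ii) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

The functions constructed in Section 4 satisfy (ii) on the whole plane.

We define $N(u,R)$ as the supremum of the integers $N$ for which some execution of the algorithm, on some function satisfying (H) with $LD/\varepsilon\le R$, has $\|g_k\|>\varepsilon$ and $g_k^Td_k<0$ for $k=1,\dots,N$. The dimension is arbitrary. Replacing $f$ by $L\varepsilon^{-2}f(\varepsilon x/L)$ preserves (1.3), (2.1) and (2.2). We may therefore take $L=\varepsilon=1$ and $D=R$.

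Fix $\bar u>1/4$, let $0\le u\le\bar u$, and put $\eta=u-1/4$. The positive constants $c$, $C$ and $R_0$ depend only on $\delta,\sigma_1,\sigma_2,\bar u$, and may change from line to line. Define
$$e_k=\frac{d_k}{\|d_k\|},\qquad a_k=-g_k^Te_k,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad\theta_k=\|e_{k+1}-e_k\|,$$
$$q_k=\frac{Q_k}{\|d_k\|},\qquad t_k=\frac{g_{k+1}^Te_k}{q_k},\qquad b_k=g_{k+1}^Ty_k-ut_k\|y_k\|^2,\qquad w_k=g_{k+1}-\frac{t_k}2y_k.$$
We call $a_k$ the *slope*. For VLS we have $q_k=a_k$, and for HZ+ we have $q_k=a_k/(1-t_k)$. Put
$$\sigma=\sigma_2\ \ (\text{VLS}),\qquad \sigma=\frac{\sigma_2}{1+\sigma_2}\ \ (\text{HZ+}),\qquad K=\frac2\sigma-1.$$
In both cases $\gamma=1/(2K)$, and the restriction on $\sigma_2$ in (1.5) reads $\sigma<1$. The right inequality in (2.2) says that $t_k\le\sigma$. Moreover, (2.2) gives
$$|t_k|\le C,\qquad(1-\sigma_1)a_k\le q_k\le(1+\sigma_2)a_k.\tag{2.3}$$

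The next lemma is the descent estimate of [1, 2], written as an identity.

**Lemma 2.1** Suppose $a_k,q_k>0$, and write $b_k^+=\max\{b_k,0\}$. Then
$$d_{k+1}=-g_{k+1}+\frac{b_k^+}{q_k}e_k,\qquad h_{k+1}:=-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-t_kb_k^+,\tag{2.4}$$
$$\psi_k:=\|g_{k+1}\|^2-t_kb_k=\|w_k\|^2+\eta\,t_k^2\|y_k\|^2,\tag{2.5}$$
$$w_k^Te_k=\frac{t_k(1-t_k)}2a_k\ \ (\text{VLS}),\qquad w_k^Te_k=\frac{t_k}{2(1-t_k)}a_k\ \ (\text{HZ+}),\tag{2.6}$$
$$\theta_k\le2\|g_{k+1}\|/\|d_{k+1}\|\qquad\text{if }d_{k+1}\ne0.\tag{2.7}$$
If $u\ge1/4$ and $\sigma<1$, then Algorithm 2.1 never breaks down.

**Proof.** Equation (2.4) restates (1.2)–(1.3), and (2.5) follows by expanding $\|w_k\|^2$. For (2.6), use $y_k^Te_k=t_kq_k+a_k$. By (2.4), $e_{k+1}=\mu e_k-g_{k+1}/\|d_{k+1}\|$ with $\mu\ge0$. Taking norms gives $|\mu-1|\le\|g_{k+1}\|/\|d_{k+1}\|$, and (2.7) follows.

Now let $u\ge1/4$ and $\sigma<1$. If $t_k\le0$ or $b_k\le0$, then $h_{k+1}\ge\|g_{k+1}\|^2$. Otherwise (2.5) and (2.6) give
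$$h_{k+1}=\psi_k\ge\tfrac14(1-\sigma)^2t_k^2a_k^2+\eta\,t_k^2\|y_k\|^2>0.\tag{2.8}$$
The last assertion follows by induction. □

## 3 Global convergence and the upper bound

In the lemmas of this section, Assumption (H) holds with $L=1$ and $D=R\ge R_0$. We consider $N\le\infty$ iterates with $\|g_k\|>1$ and $a_k>0$. The first lemma is a quantitative Zoutendijk condition.

**Lemma 3.1** We have $a_k\le\|g_k\|\le R$ and $\|y_k\|\le\ell_k\le R$. Moreover, $\sum_{k<N}a_k^2\le CR^2$.

**Proof.** The iterates lie in $\Omega$. So does a global minimizer $x^*$, and $g(x^*)=0$. This gives the first two assertions.

Follow the segment from $x^*$ towards $x_1$ until $f$ first equals $f(x_1)$. This part of the segment lies in $\Omega$, so integration gives $f(x_1)-f(x^*)\le R^2/2$. By (2.2), $\ell_k\ge y_k^Te_k\ge(1-\sigma_1)a_k$. Hence (2.1) gives $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma_1)a_k^2$, and we sum over $k$. □

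Call an index $k$ *flat* if $a_k\le R^{-2}$. The next lemma quantifies the observation in [4] that a nearly straight path cannot be long in a bounded set. The use of (2.4) to avoid sufficient descent follows [5].

**Lemma 3.2** Let $0\le u\le\bar u$ and $\sigma_2>0$. There is $\lambda>0$, depending only on $\sigma_1,\sigma_2,\bar u$, such that:

(i) if $k$ is flat and $\ell_k\le\lambda$, then $a_{k+1}\ge2a_k$;

(ii) if $i,i+1,\dots,j$ are flat, then $\sum_{k=i}^{j-1}\ell_k\le R+1$.

**Proof.** (i) If $\ell_k\le\lambda\le1$, then $b_k^+\le C\lambda\|g_{k+1}\|^2$. For small $\lambda$, (2.3) and (2.4) give $h_{k+1}\ge\|g_{k+1}\|^2/2$ and
$$\frac1{a_{k+1}}=\frac{\|d_{k+1}\|}{h_{k+1}}\le2+\frac{C\lambda}{a_k}.$$
This is at most $1/(2a_k)$ when $C\lambda\le1/4$ and $a_k\le1/8$.

(ii) By (2.4), $b_k^+\le q_k(\|d_{k+1}\|+\|g_{k+1}\|)$. Therefore
$$\|g_{k+1}\|^2=h_{k+1}+t_kb_k^+\le a_{k+1}\|d_{k+1}\|+Ca_k\big(\|d_{k+1}\|+\|g_{k+1}\|\big).$$
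For flat $k$ we have $Ca_k\le1/2$. Since $\|g_{k+1}\|>1$, it follows that $\|g_{k+1}\|/2\le(a_{k+1}+Ca_k)\|d_{k+1}\|$. By (2.7),
$$\theta_k\le C(a_k+a_{k+1}).\tag{3.1}$$

Suppose (ii) fails, and take the least $j$ for which $S=\sum_{k=i}^{j-1}\ell_k>R+1$. Then $S\le2R+1$. Call step $k$ *long* if $\ell_k>\lambda$, and cut $\{i,\dots,j\}$ between $k$ and $k+1$ at each long step. There are at most $CR$ pieces. By (i), the slopes in each piece sum to at most $2R^{-2}$.

Now (3.1) gives $\|e_k-e_i\|\le C/R$, so $e_k^Te_i\ge1-CR^{-2}$ for $i\le k\le j$. Consequently
$$R\ge\|x_j-x_i\|\ge(R+1)(1-CR^{-2}),$$
which is false for $R\ge R_0$. □

Put $A_k=\ln(R/a_k)\ge0$. Call step $k$ *cancelling* if $t_k>0$, $b_k>0$ and $\|w_k\|<1/R$.

**Lemma 3.3** Let $1/4\le u\le\bar u$ and $\sigma<1$.

(i) A step that is not cancelling satisfies $A_{k+1}\le A_k+C\ln R$. A cancelling step satisfies
$$A_{k+1}\le A_k+\min\{2A_k,\ \ln(3+1/\eta)\}+C\ln R.$$

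(ii) If $i,\dots,j$ are flat, then at most $\gamma R+C$ of the steps $i,\dots,j-1$ are cancelling.

**Proof.** (i) Lemma 3.1 and (2.3)–(2.4) give $\|d_{k+1}\|\le CR^2/a_k$. Hence
$$a_{k+1}\ge c\,a_kh_{k+1}/R^2.$$
If the step is not cancelling, then $h_{k+1}\ge R^{-2}$ by (2.4)–(2.5). If it is cancelling, then
$$t_k\|y_k\|\ge2\big(\|g_{k+1}\|-1/R\big)\ge1.\tag{3.2}$$
In particular $t_k\ge1/R$, and (2.8) gives $h_{k+1}\ge c\exp(-2A_k)+\eta$. Taking logarithms proves (i).

(ii) Put $\Phi_k=\min\{\|g_k\|,K\}$. Every step satisfies $\|y_k\|+\Phi_k-\Phi_{k+1}\ge0$.

At a cancelling step, write $r=\|g_{k+1}\|>1$. Since $2/t_k\ge K+1$, inequality (3.2) gives
$$\|y_k\|\ge(K+1)\Big(r-\frac1R\Big),\qquad\|g_k\|\ge\|y_k\|-r\ge K-\frac{K+1}R.$$
Together with $\Phi_{k+1}\le r$, these imply
$$\|y_k\|+\Phi_k-\Phi_{k+1}\ge2K-\frac{2(K+1)}R.$$
Suppose there are $M$ cancelling steps. Summing over $i\le k<j$ and using Lemma 3.2(ii), we obtain $M\big(2K-2(K+1)/R\big)\le R+1+K$. Hence $M\le R/(2K)+C$. □

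**Theorem 3.1** Suppose (H) holds, $u\ge0$ and $\varepsilon=0$. If Algorithm 2.1 does not break down, then either some $g_k$ vanishes or $\liminf_{k\to\infty}\|g_k\|=0$. In particular, this conclusion always holds for $u=1/4$ and $\sigma<1$.

**Proof.** Otherwise $\inf_k\|g_k\|>0$. Normalizing with a small enough tolerance puts us in the setting of the lemmas, with $N=\infty$. By Lemma 3.1, all large indices are flat. Lemma 3.2(ii) then gives $\ell_k\to0$. By Lemma 3.2(i), $a_{k+1}\ge2a_k$ for all large $k$, which is impossible. □

**Theorem 3.2** Let $1/4\le u\le\bar u$, $\sigma<1$ and $R\ge R_0$. Then $N(u,R)\le CR^9\Lambda$.

**Proof.** By Lemma 3.1, at most $CR^6$ indices are not flat. The index $1$ is one of them. Let $\{i,\dots,j\}$ be a maximal interval of flat indices. Then $A_{i-1}\le3\ln R$, so $A_i\le C\ln R$ by Lemma 3.3(i).

By Lemma 3.2, the interval contains $m\le CR$ long steps, and every other step lowers $A_k$ by at least $\ln2$. Lemma 3.3 therefore gives two bounds for $i\le k\le j$:
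$$A_k\le3^{\gamma R+C}(A_i+Cm\ln R),\qquad A_k\le A_i+m\big(C\ln R+\ln(3+1/\eta)\big).$$
Thus $A_k\le C\Lambda R\ln R$.

The long steps cut the interval into $m+1$ pieces. Each piece has at most $1+\max_kA_k/\ln2$ indices, so the interval has at most $C\Lambda R^2\ln R$ indices. There are at most $CR^6$ maximal intervals, and the result follows. □

For $u=1/4$ and $\sigma<1$, apply Theorem 3.2 with $\varepsilon=\Gamma/\ln k$, where $\Gamma>\gamma LD\ln3$. The bound is then $o(k)$. Hence every infinite run satisfies
$$\limsup_{k\to\infty}\ (\ln k)\min_{i\le k}\|g_i\|\le\gamma LD\ln3.\tag{3.3}$$

## 4 Worst-case examples

The directions depend only on the gradients. As in the examples of [5, 8, 9], we prescribe the gradients first and find the function afterwards.

A *chain* is a finite or infinite sequence $g_1,g_2,\ldots\in\mathbb R^2$ whose directions, computed from (1.2)–(1.4), are nonzero and satisfy $a_k>0$ and $g_{k+1}^Te_k\ge0$ whenever $g_{k+1}$ is present. Put
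$$\rho_k=a_k+g_{k+1}^Te_k+\theta_k.$$

We use the extension theorem of Wells [10], in the form given in [11, Theorem 3.4]. Let values $f_x$ and vectors $g_x$ be prescribed on an arbitrary subset of $\mathbb R^n$. Suppose that every pair $x,x'$ in this subset satisfies
$$4\left|f_{x'}-f_x-\tfrac12(g_x+g_{x'})^T(x'-x)\right|+\|g_{x'}-g_x\|^2\le\|x'-x\|^2.\tag{4.1}$$
Then these are the values and gradients of a function on $\mathbb R^n$ with 1-Lipschitz gradient.

**Lemma 4.1** Suppose a chain satisfies $\|g_k\|\le G$ with $G\ge1$, and
$$\sum\theta_k\le\tfrac12,\qquad\sum\rho_k\le P,\qquad V:=\sum\|y_k\|<\infty.$$
Then it is the gradient sequence of the iteration (1.2) on a function $f:\mathbb R^2\to\mathbb R$ with 1-Lipschitz gradient. The steps satisfy (2.1), the left inequality in (2.2), and $\sum\ell_k<\infty$. The level set has diameter at most $V+C'$, where $C'$ depends only on $G$ and $P$. If the chain is finite, $f$ can be taken in $C^\infty$.

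**Proof.** Put $x_1=0$, $f_1=0$, and
$$\ell_k=\|y_k\|+14G\rho_k,\qquad x_{k+1}=x_k+\ell_ke_k,\qquad f_{k+1}=f_k-a_k\ell_k.$$
These data satisfy the two stated line search inequalities. We check (4.1).

Fix $i<j$. Let $S,T,\Theta$ be the sums of $\ell_k,\rho_k,\theta_k$, respectively, over $i\le k<j$. Then $\Theta\le\min\{1/2,T\}$. Projecting onto $e_i$ gives
$$\|x_j-x_i\|^2\ge S^2(1-\Theta^2/2)^2\ge S^2(1-\Theta^2).\tag{4.2}$$
The expression inside the absolute value in (4.1) is
$$E=-\sum_{k=i}^{j-1}\ell_k\big(a_k+\tfrac12(g_i+g_j)^Te_k\big).$$

If $S\ge12G$, the left side of (4.1) is at most $8GS+4G^2\le\frac34S^2$. This suffices by (4.2).

Now let $S<12G$. For $i\le k<j$ we have
$$a_k\le T,\qquad|g_i^Te_k|\le a_i+G\Theta\le GT,\qquad|g_j^Te_k|\le g_j^Te_{j-1}+G\Theta\le GT.$$
Thus $|E|\le2GTS$. Also $\|g_j-g_i\|\le S-14GT$. The left side of (4.1) is therefore at most
$$8GTS+S(S-14GT)=S^2-6GTS.$$
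This suffices by (4.2), because $\Theta^2S^2\le(T/2)(12G)S$.

Next put $F=P(2G+14GP)$, so that $-F\le f_k\le0$, and let $r_0=4G+4\sqrt{1+F}$. Prescribe value $1$ and gradient $0$ at every point whose distance from all the $x_k$ is at least $r_0$. Two such points clearly satisfy (4.1). For one such point and an iterate at distance $r\ge r_0$, the left side of (4.1) is at most $4(1+F)+2Gr+G^2\le r^2$.

The extension theorem now supplies $f$. Every point of its level set is within $r_0$ of an iterate, so the diameter is at most $V+14GP+2r_0$.

For a finite chain, mollify $f$ with a radius $s\le1$. Restore the data at each $x_k$ by adding an affine function times a fixed cutoff, where the cutoffs have small disjoint supports. The corrections tend to zero in $C^2$ as $s\to0$. We obtain a smooth function whose gradient is $(1+\nu)$-Lipschitz, with $\nu$ arbitrarily small, and the diameter bound grows by at most $2$. Finally, replace this function by $(1+\nu)f(x/(1+\nu))$. For small $\nu$ this adds at most $1$ to the diameter bound. □

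We build chains one vector at a time, dropping the index $k$ and marking the new quantities with a prime. Let $e^\perp$ be $e$ rotated counterclockwise by a right angle, and write the last vector of the chain as $g=-ae+ve^\perp$. For $t\ge0$, the *move* $(t,z)$ appends
$$g'=tq\,e+z\,e^\perp,$$
where $q=a$ for VLS and $q=a/(1-t)$ for HZ+. This move has $t_k=t$, so it satisfies the right inequality in (2.2) when $t\le\sigma$. Also,
$$y=(tq+a)e+(z-v)e^\perp,\qquad|v'-z|\le\|g'\|\,\theta.\tag{4.3}$$

An *exact move to $z$* is a move $(0,z)$ with $z(z-v)>0$. For either method and every $u$, it gives
$$d'=\frac{z(z-v)}a\,e-z\,e^\perp,\qquad h'=z^2.$$
Hence $v'$ has the sign of $z$, and $v'^2=z^2-a'^2$. It follows that
$$0<a'\le\frac{a|z|}{|z-v|},\qquad\theta\le\frac a{|z-v|},\qquad|z|-a'\le|v'|\le|z|,\qquad\|y\|\le|z-v|+a.\tag{4.4}$$

The next lemma turns a very small slope into many iterations.

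**Lemma 4.2** Let $J\ge1$ be an integer. Suppose a chain ends with $1<|v|\le B$ and $0<((B+1)J)^{J+1}a\le\zeta$. Then $J$ exact moves can be appended, with gradient norms in $(1,B+1]$ and final slope at most $\zeta$. Over these moves, $\sum\rho_k\le\zeta$ and $\sum\|y_k\|\le1+2\zeta$.

**Proof.** Move successively to $z_i=\operatorname{sgn}(v)(|v|+i/J)$, for $i=1,\dots,J$. Let $a^{(i)},v^{(i)}$ be the values after $i$ moves, and put $W=(B+1)J\ge J+1$. By induction and (4.4), the moves are exact and
$$1/J\le|z_{i+1}-v^{(i)}|\le1/J+a^{(i)}.$$
Thus $a^{(i+1)}\le Wa^{(i)}$, and move $i+1$ has $\rho\le Wa^{(i)}$ and $\|y\|\le1/J+2a^{(i)}$. The conclusions follow from $\sum_{i=0}^{J-1}W^{i+1}a\le W^{J+1}a\le\zeta$. □

Let $K\ge1$ and $0<p\le1/2$. Call a finite chain *$p$-ready* if it ends with
$$0<a\le p,\qquad K<|v|\le K+2p.$$
By (4.4), an exact move with $|z|=K+2p$ and $a'\le p$ leaves the chain $p$-ready.

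To obtain such a chain, take $g_1=(-2,0)^T$, so that $a=2$ and $v=0$. Make an exact move to $Z=2+2(K+1)/p$, and then one to $-(K+2p)$. By (4.4), we have $a_2\le2$ and $v_2\ge Z-2$, and hence $a_3,\theta_1,\theta_2\le p$. We call this the *starting chain*. It is $p$-ready, it does not depend on $u$, and its vectors have norm greater than $1$.

**Lemma 4.3** Let $\sigma\le1$, and let the chain be $p$-ready with $p$ below a sufficiently small constant. Put $z=-v/K$. For $0\le t\le\sigma$, let $\psi(t)$ be the quantity (2.5) for the move $(t,z)$.

(i) The function $\psi$ is continuous and $\psi(0)>1$. At $t=\sigma$, the vector $w$ is a multiple of $e$, and
$$\psi(\sigma)\le C(a^2+\eta)\ \text{ if }\eta\ge0,\qquad\psi(\sigma)\le Ca^2+4\eta\ \text{ if }\eta<0.$$

(ii) If $0\le\psi(t)\le1/2$, then $1<\|g'\|\le2$, $d'\neq0$, $h'=\psi(t)$, and
$$a'\le Ca\,\psi(t),\qquad\rho\le Ca,\qquad|v'-z|\le Ca,\qquad\|y\|\le K+1+Cp.$$

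**Proof.** We have $1<|z|\le1+2p$ and $q\le Ca$. Hence $1<\|g'\|\le2$ for small $p$. Also $z-v=(K+1)z=2z/\sigma$.

(i) Continuity is clear, and $\psi(0)=z^2$. At $t=\sigma$ we have $w^Te^\perp=z-\frac\sigma2(z-v)=0$, so $\|w\|\le Ca$ by (2.6). By (4.3), $2\le\sigma\|y\|\le C$. Now apply (2.5).

(ii) Here $0<t\le1$, so $b=(\|g'\|^2-\psi(t))/t\ge1/2$. By (2.4), $h'=\psi(t)$ and $\|d'\|\ge1/(2q)-2\ge c/a$. The estimates follow from $a'=h'/\|d'\|$, (2.7) and (4.3). □

**Lemma 4.4** Let $\sigma<1$. There are constants $p_*,\eta_*\in(0,1/4]$ with the following property. Let $p\le p_*$, $0\le\eta\le\eta_*$ and $M\in\mathbb N$. Then every $p$-ready chain can be extended, by $2M$ moves with $t\le\sigma$, to a $p$-ready chain whose final slope satisfies
$$a\le\max\{\exp(-3^M),\sqrt\eta\}.$$
The new vectors have norms in $(1,K+1]$. Over the new moves, $\sum\rho_k\le Cp$ and $\sum\|y_k\|\le2KM+Cp$.

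**Proof.** A *cycle* consists of two moves. The first is $(\sigma,z)$ with $z=-v/K$. By (2.5), (2.6) and Lemma 4.3(i),
$$0<\psi(\sigma)\le C(a^2+\eta)\le1/2,$$
so Lemma 4.3(ii) applies. In particular, $v'$ has the sign of $z$ and $\big||v'|-1\big|\le Cp$.

The second move goes to $z''=\operatorname{sgn}(z)(K+p)$ with $t=0$. Since $K>1$, it is exact for small $p$, and
$$(K-1)/2\le|z''-v'|\le K-1+Cp.$$
By (4.4), the cycle adds at most $Cp$ to $\sum\rho_k$, and at most $(K+1)+(K-1)+Cp$ to $\sum\|y_k\|$. Its final slope satisfies
$$a''\le C_1a(a^2+\eta)\tag{4.5}$$
for a constant $C_1\ge1$.

Require $C_1(p_*^2+\eta_*)\le1/2$. Then the chain is $(p/2)$-ready after the cycle. We repeat the cycle with $p/2,p/4,\dots$ in place of $p$, and the error terms form geometric series.

It remains to estimate the final slope. Let $\xi_m$ be $\sqrt{2C_1}$ times the slope after $m$ cycles. By (4.5), $\xi_{m+1}\le\max\{\xi_m^3,\ 2C_1\eta\,\xi_m\}$. Require also $\sqrt{2C_1}\,p_*\le\exp(-1)$ and $2C_1\sqrt{\eta_*}\le1$. Induction then gives $\xi_m\le\max\{\exp(-3^m),\sqrt\eta\}$. □

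**Theorem 4.1** Let $1/4\le u\le\bar u$, $\sigma<1$ and $R\ge R_0$. Then $N(u,R)\ge c\Lambda/\ln(2\Lambda)$, even if only functions in $C^\infty(\mathbb R^2)$ are allowed. Hence (1.5) holds, and in particular
$$\ln N(1/4,R)=\gamma R\ln3+O(\ln R).$$

**Proof.** Clearly $N(u,R)\ge1$. If $\eta>\eta_*$, then $\Lambda$ is bounded and there is nothing more to prove. So let $\eta\le\eta_*$.

Fix a small constant $p\le p_*$. Extend the starting chain by Lemma 4.4 with
$$M=\lfloor(R-C_2)/(2K)\rfloor,$$
where the constant $C_2$ is chosen below. For small $p$, the resulting chain has $\sum\theta_k\le1/4$. Its final slope satisfies
$$\ln(1/a)\ge\min\{3^M,\tfrac12\ln(1/\eta)\}\ge c\Lambda.$$

Put $J=\lfloor c_1\Lambda/\ln(2\Lambda)\rfloor$ with a small constant $c_1>0$. We may assume $J\ge1$. Then
$$(J+1)\ln((K+2)J)+\ln4\le CJ\ln(2J)\le Cc_1\Lambda\le\ln(1/a).$$
So Lemma 4.2, with $B=K+1$ and $\zeta=1/4$, appends $J$ further moves.

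The full chain has more than $J$ vectors, all of norm greater than $1$. All its slopes are positive, and all its moves have $t\le\sigma$. It satisfies the hypotheses of Lemma 4.1 with $V\le2KM+C$, where $G$, $P$ and $C$ are independent of $M$, $J$, $u$ and $C_2$. For a large enough $C_2$, the level set therefore has diameter at most $R$. This proves the lower bound, and Theorem 3.2 gives the rest. □

In this example every $b_k$ is positive. The lower bound therefore also holds if the truncation in (1.3) is removed, or if its level is made negative as in [2].

The function in Theorem 4.1 depends on the tolerance. The next theorem shows that (3.3) is nearly sharp for a single function, along the whole sequence.

**Theorem 4.2** Let $u=1/4$ and $\sigma<1$. There are a function on $\mathbb R^2$ satisfying (H) and an infinite run of Algorithm 2.1 such that, for all large $k$,
$$\|g_k\|\ge\frac c{\ln k\,(\ln\ln k)^2}.$$

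**Proof.** Multiplying a chain by a positive number leaves $e_k$, $t_k$ and $\theta_k$ unchanged. Take $j_0$ large. For $j\ge j_0$ put
$$p_j=2^{-j},\qquad M_j=\lceil2^j/j^2\rceil,\qquad J_j=2^{M_j}.$$
Stage $j$ begins with a chain that is $p_j$-ready when gradients are measured in units of $2^{-j}$. For $j=j_0$, use the rescaled starting chain.

Working in these units, apply Lemma 4.4 with $M=M_j$. Then apply Lemma 4.2 with $B=K+1$, $J=J_j$ and $\zeta=p_j^2$. This is allowed because
$$(J_j+1)\ln((K+2)J_j)+2j\ln2=o(3^{M_j}).$$
End the stage with an exact move to $-\operatorname{sgn}(v)(K+2p_{j+1})/2$. By (4.4), this move has $a'\le p_j^2$ and $\theta\le2p_j^2$. The chain is now $p_{j+1}$-ready in units of $2^{-j-1}$.

In the original units, stage $j$ adds at most $Cp_j$ to $\sum\rho_k$. It adds at most $2^{-j}(2KM_j+C)\le C/j^2$ to $V$. Hence Lemma 4.1 applies to the infinite chain when $j_0$ is large.

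If $g_k$ belongs to stage $j>j_0$, then $k\ge J_{j-1}$, so $\ln k\ge c\,2^j/j^2$. It follows that $j\le C\ln\ln k$ and $\|g_k\|>2^{-j-1}\ge c/(j^2\ln k)$. □

We now show that the range of parameters in Theorem 3.2 cannot be enlarged.

**Theorem 4.3** Suppose that either $0\le u<1/4$ and $\sigma_2>0$, or the method is VLS with $u=1/4$ and $\sigma_2\ge1$. Then Algorithm 2.1 can break down on a function in $C^\infty(\mathbb R^2)$ satisfying (H). Moreover, $N(u,R)=\infty$ for all sufficiently large $R$.

**Proof.** Decreasing $\sigma_2$ only restricts the steps. We may therefore assume $\sigma<1$ in the first case and $\sigma=K=1$ in the second. Take the starting chain with $p$ small, depending on $u$, and consider the moves of Lemma 4.3.

In the first case $\psi(\sigma)<0$, by Lemma 4.3(i). In the second case $w=0$ at $t=1$, by Lemma 4.3(i) and (2.6), so $\psi(\sigma)=0$. In both cases $\psi$ has a least zero $t^*\in(0,\sigma]$. The move $(t^*,z)$ gives $h'=0$, and Lemma 4.1 turns it into a breakdown.

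As $t\uparrow t^*$, the new slope $a'$ is positive and tends to zero. Eventually $v'^2\ge z^2-a'^2>1$. For any $J$ we can thus choose $t$ so that Lemma 4.2 applies with $B=2$ and $\zeta=1/4$. The resulting chains have $\sum\theta_k\le1/2$, and their $G$, $P$ and $V$ are bounded independently of $J$. Lemma 4.1 gives arbitrarily long runs with a fixed $R$. □

Finally, Theorem 3.1 fails for $u\le1/4$ if the general Wolfe search is replaced by the one-sided Wolfe search.

**Theorem 4.4** Consider VLS with $0\le u\le1/4$, and omit the right inequality in (2.2). There are a function on $\mathbb R^2$ satisfying (H) and a run in which every direction descends and the iterates converge to a nonstationary point.

**Proof.** Take the starting chain with $K=1$ and $p=2^{-13}$. We append moves numbered $m=0,1,\dots$, keeping $0<a\le8^{-m}p$ and $|v|>1$ before move $m$.

At move $m$, put $T=2^{m+4}$ and $z=vT/(T-2)$. Let $\psi(t)$ be the quantity (2.5) for the move $(t,z)$. At $t=T$ we have $w^Te^\perp=0$. By (2.5) and (2.6),
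$$\psi(T)\le T^4a^2\le\tfrac12<\psi(0).$$
Choose $t\in(0,T]$ with $\psi(t)=T^4a^2$.

We have $\|g'\|\le\|g\|/(1-2/T)+Ta$. Over the moves made so far, $\prod(1-2/T)\ge3/4$ and $\sum Ta\le2^{-8}$. Since $\|g_3\|=1+2p$, it follows that $\|g'\|\le2$.

Next, $b=(\|g'\|^2-\psi(t))/t\ge1/(2T)$. Hence $\|d'\|\ge1/(2Ta)-2\ge1/(4Ta)$, and
$$0<a'\le4T^5a^3\le a/8,\qquad\theta\le16Ta,\qquad v'^2\ge z^2-a'^2\ge v^2+4/T-a'^2>1.$$
This completes the induction.

The full chain has $\sum\theta_k\le1/2$. Its appended moves satisfy $\rho\le18Ta$ and $\|y\|\le4/T+2Ta$, and both bounds are summable. Lemma 4.1 therefore gives a convergent sequence of iterates with $\|g_k\|>1$ for every $k$. □

Table 1 collects the iteration bounds for VLS.

**Table 1 Worst-case behaviour of the VLS method for fixed parameters and large $R=LD/\varepsilon$**

| Parameters | Descent | $N(u,R)$ |
|---|---|---|
| $u>1/4$, $0<\sigma_2<1$ | always | at most polynomial in $R$ |
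| $u=1/4$, $0<\sigma_2<1$ | always | $3^{\sigma_2R/(4-2\sigma_2)+O(\ln R)}$ |
| $u=1/4$, $\sigma_2\ge1$ | can fail | infinite |
| $0\le u<1/4$, $\sigma_2>0$ | can fail | infinite |

For the value $\sigma_2=0.1$ used in the experiments of [1], the second row is $3^{R/38}$ up to a polynomial factor. These lower bounds assume exact arithmetic and unfavourable admissible steps. They do not conflict with the good numerical results reported in [1] for $u=0.5$.
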